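# Exact Certificate Inheritance for Braking Barriers in Heterogeneous Double-Integrator Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2026) proved that a robot subclass inherits the barrier certificate of its parent if it can reproduce the parent's dynamics. They proved a converse for single constraints, box input sets and full braking capability. We determine when a team inherits a certificate on the entire safe set of its pairwise braking barriers. We consider double integrators in dimension at least two, with arbitrary compact convex input sets, any constraint graph, and keep-outs measured between centers.

The barriers are jointly valid for all keep-out distances if and only if a tree condition holds: every spanning tree, drawn in any shape with edges no longer than their braking demands, can be translated so that each vertex lands in its own input set. If the condition fails and the keep-outs are proportional to the demands, some state with positive barriers leads to a violation under every input.

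For centered cubes and balls, the condition reduces to one inequality per path. It is then exact for each fixed choice of keep-outs that obeys the strict triangle inequality, and it yields per-agent quadratic programs that are feasible on the whole safe set. In particular, $N\ge2$ identical, mutually constrained robots of this kind can use a fraction $\theta$ of their acceleration limit exactly when $\theta(N-1)\le1$.

## 1 Introduction

Robots that share a warehouse floor are replaced one model at a time, while their safety filter stays in service. A common filter attaches a control barrier function (CBF) to every pair that must stay apart, and each barrier assumes that its pair can brake at a given rate (Wang et al., 2016, 2017). A robot has one input with which to serve all of its pairs. Whether the filter survives a substitution is therefore a question about the whole team.

Wu et al. (2026) derive the constraints from an ontology and study this question in their certificate inheritance theorem. Part 1 of that theorem gives a classification test under which a subclass receives the barriers of its parent. Part 2 transfers joint validity to a *dynamic subtype*, which for double integrators is a class whose input set contains the parent's. Part 3 shows that this inclusion is necessary for individual barrier inequalities when the input sets are boxes and the parent uses its full acceleration limit.

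The theorem does not establish a team certificate to be inherited, and it does not say when a weaker subclass can keep one. Wu et al. show that $N$ identical robots using a fraction $\theta$ of their limit have no certificate on the whole safe set if $\theta(N-1)>1$. They leave verified certificates to future work.

We give an exact test on the input sets and the constraint graph, in which no positions or velocities appear. The paper makes four contributions.

1. Theorem 1 shows that a tree condition is necessary and sufficient for inherited braking barriers to be jointly valid on their whole safe set for all keep-outs. Each robot may have a different compact convex input set.
2. For cubes and balls, and fixed keep-outs obeying the strict triangle inequality, the theorem gives a dichotomy. Either one inequality holds for every path and a feedback keeps all barriers positive, or a violation is unavoidable from some state with positive barriers.
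3. Corollary 1 gives closed forms when all robot pairs are constrained. The bound $\theta(N-1)\le1$ is sharp, and a class that is not a dynamic subtype can inherit a certificate.
4. Proposition 1 shows that, when the path inequalities hold, a filter with one quadratic program (QP) per agent has no conflicts on the safe set.

## 2 Related Work

**Feasibility of multi-agent safety filters.** Sah and Keshavan (2026) decide joint feasibility at one state by convex duality, and Yang and He (2026) use a local form of that test. Lemma 1 below starts from the same separation argument and then eliminates the state. Compatibility on a region has been checked by grid refinement (Tan and Dimarogonas, 2022), from the vertices of a convex hull (Mousavi et al., 2026a), and for linear systems with parallel constraint normals (Mousavi et al., 2026b). Li et al. (2026) keep local QPs feasible when the central QP is uniformly strictly feasible. Feasibility can also be obtained by switching to barriers built from backup maneuvers (Wang et al., 2017; Chen et al., 2021). Inheritance keeps the barriers fixed.

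**Reuse of certificates.** Barriers can be transferred through simulation functions (Bousias et al., 2026) and composed across layers (Ames et al., 2026). The closest result is that of Wu et al. (2026). We use their part 1, their bound for one constraint and their invariance argument. Our violating states extend their slow collinear approach from chains to trees. We know of no earlier exact criterion for a team on the whole safe set of these barriers (Table 1).

*Table 1: The closest criteria.*

| Result | Scope | Input sets | Type |
|---|---|---|---|
| Sah and Keshavan | team, one state | compact convex | exact |
| Wu et al., part 2 | team, a set already certified | compact | sufficient |
| Wu et al., part 3 | one inequality, full capability | planar boxes | exact |
| Wu et al., chains | identical robots, whole safe set | planar boxes | necessary |
| Theorem 1 | any team, whole safe set | compact convex | exact over all keep-outs |

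**Geometric tools.** Inequalities of the form (6) describe expansive motions in rigidity theory (Rote et al., 2003). Covering curves by translates of a convex set is a classical topic (Bezdek and Connelly, 1989). We also use Kirchhoff's spanning-tree formula, the Helly property of subtrees, and averaging over directions as in the Cauchy–Crofton formula.

## 3 Problem Setting

**Entities and dynamics.** The entities $V=\mathcal I\cup\mathcal H$ consist of $N$ robots $\mathcal I$ and uncontrolled entities $\mathcal H$. They move in $\mathbb R^q$, $q\ge2$, with $\dot p_i=v_i$. Robot $i$ has $\dot v_i=u_i\in U_i$, where $U_i$ is nonempty, compact and convex. An uncontrolled entity has an unknown measurable acceleration with $\|\dot v_h\|\le\bar a_h$. We give it the formal input set $U_h=\{0\}$ and write $U=\prod_{i\in V}U_i$.

All positions and velocities belong to the state $x$. A zone is an uncontrolled entity with $\bar a_h=0$, and any one zone can be put at rest by a change of frame. Our negative results do not address several zones in a prescribed layout.

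**Constraint graph.** The constraints form a simple graph $G=(V,\mathcal K)$ in which every edge contains a robot. Components can be treated separately, so we take $G$ connected with at least one edge. An edge $k=(a,b)$ has a keep-out $D_k>0$ and a capability $A_k>0$. Its *demand* is $c_k=A_k$ between two robots, and $c_k=A_k+\bar a_h$ if it contains an uncontrolled entity $h$.

Wu et al. assign a capability $\beta_i$ to each robot. Their choices give $c_k=\beta_a+\beta_b$, with $\beta_h=0$. In their setting, $G$ consists of the constraints entailed when all entities sense each other, with the largest keep-out retained for each pair. We assume zero payload offsets.

**Barrier functions.** Let $\Delta p=p_a-p_b$, $\Delta v=v_a-v_b$, $d_k=\|\Delta p\|$ and $n_k=\Delta p/d_k$. The braking barrier of Wang et al. (2016) is

$$h_k=\ell_k+n_k^\top\Delta v,\qquad \ell_k=\sqrt{2A_k(d_k-D_k)}.$$

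For a gain $\gamma>0$, the inequality $\dot h_k\ge-\gamma h_k^3$ is equivalent to

$$n_k^\top(\dot v_a-\dot v_b)\ge b_k:=-\gamma h_k^3-\frac{A_k\,n_k^\top\Delta v}{\ell_k}-\frac{\|\Delta v\|^2-(n_k^\top\Delta v)^2}{d_k}.\tag{1}$$

It holds for all admissible uncontrolled accelerations exactly when

$$n_k^\top(u_a-u_b)\ge c_k+(b_k-A_k).\tag{2}$$

The *safe set* is $\mathcal C=\{x: d_k>D_k,\ h_k\ge0\text{ for all }k\}$. Its subset on which all barriers are positive is $\mathcal C^\circ$. On $\mathcal C$ we have $-n_k^\top\Delta v\le\ell_k$, and hence

$$b_k-A_k\le-\gamma h_k^3.\tag{3}$$

**Certificates.** The barriers are *jointly valid* at $x$ if some $u\in U$ satisfies (2) for every $k$. They form a *global certificate* if they are jointly valid at every $x\in\mathcal C$. A state is *doomed* if, for some constant admissible accelerations of the uncontrolled entities, every measurable admissible input leads to $d_k<D_k$ for some $k$.

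**Objective.** A design composition $\kappa$ assigns a class to each robot. A composition $\kappa'$ is a *substitution* of $\kappa$ if it has the same constraints and barriers, with possibly different input sets. By part 1 of the theorem of Wu et al., this holds when robots are replaced by subclasses that pass their classification test and keep the parents' capabilities. We ask when the inherited barriers form a global certificate for $\kappa'$.

## 4 From the Constraint Graph to a Test and a Filter

### 4.1 Tree and path conditions

**Definition 1 (Tree condition).** A tuple $y\in(\mathbb R^q)^V$ is *linked* if the edges $k=(a,b)$ with $\|y_a-y_b\|\le c_k$ contain a spanning tree of $G$. The *tree condition* holds if, for every linked $y$, there is $t\in\mathbb R^q$ with $y_i+t\in U_i$ for all $i\in V$.

By Helly's theorem, it suffices to test $q+1$ of these inclusions at a time.

**Definition 2 (Path condition).** The input sets are *aligned*, with radii $r_i\ge0$, if there is a unit vector $e_*$ such that

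$$\{u:\|u\|\le r_i\}\subseteq U_i\subseteq\{u:|e_*^\top u|\le r_i\}\qquad\text{for all }i\in V.$$

The *path condition* holds if every simple path $P$ in $G$, with ends $i\ne j$, satisfies

$$c(P):=\sum_{k\in P}c_k\le r_i+r_j.\tag{4}$$

Any mixture of cubes $[-\bar a_i,\bar a_i]^q$ and centered balls of radius $\bar a_i$ is aligned, with $r_i=\bar a_i$. Uncontrolled entities have $r_h=0$.

The keep-outs are *strictly metric* if $D_k<\sum_{l\in P}D_l$ for every edge $k$ and every other path $P$ between its ends. Equal keep-outs have this property, as do sums of positive body radii.

### 4.2 Per-agent filter

Let the input sets be aligned. For a unit vector $e$, direct each edge toward the end with the larger value of $e^\top p$, omitting ties. The resulting digraph is acyclic. Let $\psi_i(e)$ be the maximum of $c(Q)-r_j$ over all $j$ and all directed paths $Q$ from $j$ to $i$, including the path with no edges. With $e$ uniform on the unit sphere and $e_1$ its first coordinate, define the reference input

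$$\phi_i(p)=\frac{\mathbb E[\psi_i(e)\,e]}{\mathbb E|e_1|}.$$

For each edge choose weights $w_{k,a}+w_{k,b}=1$, positive for robots and zero for uncontrolled entities. Split (2) into

$$n_k^\top(u_a-\phi_a)\ge w_{k,a}(b_k-A_k),\qquad -n_k^\top(u_b-\phi_b)\ge w_{k,b}(b_k-A_k).\tag{5}$$

Robot $i$ minimizes $\|u_i-u_i^{\rm nom}\|^2$ over $U_i$, subject to its own inequalities in (5).

Splitting constraints around a feasible joint input is a known device (Li et al., 2026, Proposition 1). Here that input is explicit and depends only on the positions of the team.

## 5 Exact Inheritance

The main step is that cycles in the constraint graph create no obstruction beyond those of its spanning trees. Full proofs are in Appendix A.

**Lemma 1 (Reduction to trees).** If the tree condition holds, then for all positions with every $d_k>0$ there is $u\in U$ with

$$n_k^\top(u_a-u_b)\ge c_k\qquad\text{for all }k\in\mathcal K.\tag{6}$$

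**Theorem 1 (Exact certificate inheritance).** In the setting of Section 3, let $\kappa'$ be a substitution of $\kappa$ with input sets $U_i$, and let $\gamma>0$.

1. If the tree condition holds, the inherited barriers form a global certificate for $\kappa'$, whatever the keep-outs. There is also a continuous centralized feedback under which every solution starting in $\mathcal C^\circ$ exists and stays in $\mathcal C^\circ$ for all time, against all admissible uncontrolled accelerations.
2. If the tree condition fails and $D_k=\varrho c_k$ for some $\varrho>0$ and all $k$, then $\mathcal C^\circ$ contains a doomed state at which joint validity fails. Hence the barriers form a global certificate for all keep-outs if and only if the tree condition holds.
3. For aligned input sets, the tree condition is equivalent to the path condition. If it fails, such a doomed state exists for every strictly metric choice of keep-outs.

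*Proof sketch.* A dual obstruction to (6) is an electrical flow whose potentials are the positions. By Kirchhoff's formula it is an average of flows on spanning trees, and the tree condition bounds each of these. This gives Lemma 1, and part 1 follows from (3). If the tree condition fails, an extremal linked tuple turns out to be an arrangement whose contacts form a tree. Contracting it slowly gives a doomed state. For aligned sets, the Helly property of subtrees reduces trees to paths. ∎

Taking $\kappa'=\kappa$ tests the design team itself. If the design team consists of robots with a common capability and keep-out, parts 1 and 2 decide inheritance at that keep-out for arbitrary convex subclasses.

For one robot and one human or zone, (4) reads $\beta\le r$. With $\beta$ equal to the parent's limit, this recovers the corresponding case of part 3 of Wu et al. For larger teams, (4) shows that only the two ends of a path can absorb its demand.

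**Corollary 1 (Closed forms).** Let $N\ge2$, let all robot pairs be constrained with $A_k=\beta_a+\beta_b$ and $\beta_i>0$, and let the keep-outs be strictly metric. Put $S=\sum_{i\in\mathcal I}\beta_i$.

1. With aligned input sets and no uncontrolled entity, the barriers form a global certificate if and only if
$$(r_i+\beta_i)+(r_j+\beta_j)\ge2S\qquad\text{for all robots }i\ne j.\tag{7}$$
For $r_i=\bar a$ and $\beta_i=\theta\bar a$, this is $\theta(N-1)\le1$.
2. With aligned input sets and one uncontrolled entity, joined to every robot $i$ with demand $\beta_i$, the exact condition is $r_i\ge2S-\beta_i$ for all robots $i$. With two or more uncontrolled entities, no input sets give a global certificate.
3. Suppose there is no uncontrolled entity, and all robots have capability $\beta$ and the same compact convex input set $W$. The barriers form a global certificate if and only if the minimal width of $W$ is at least $2\beta(N-1)$.

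The proportional split used by Wu et al. has conflicts for every $\beta>0$. A robot between two others on a line, with both barriers zero, must accelerate in two opposite directions. The split (5) removes these conflicts.

**Proposition 1 (A filter without conflicts).** Let the input sets be aligned and satisfy the path condition. Then every QP of Section 4.2 is feasible on all of $\mathcal C$. If the nominal inputs are continuous in the state, every closed-loop solution starting in $\mathcal C^\circ$ exists and stays there for all time.

Theorem 1 can relax dynamic subtyping because it concerns the whole safe set. If certificates on arbitrary subsets must be inherited, no relaxation is possible, even at small capabilities.

**Proposition 2 (Inheritance on arbitrary sets).** Let $W,W'\subset\mathbb R^2$ be compact convex sets that contain the origin, with $W\not\subseteq W'$. For all $\beta,D,\gamma>0$ there is a state in $\mathcal C^\circ$ of one robot and two zones at rest, with $A_k=\beta$ and $D_k=D$, at which the barriers are jointly valid for $W$ and not for $W'$.

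**Proposition 3 (Cost of the test).** For planar boxes, equal keep-outs and rational data, deciding whether a substitution inherits a global certificate is coNP-complete, even when the design team is known to have one. It takes polynomial time if the number of classes is fixed and the edges, demands and radii depend only on the classes.

## 6 Examples

**A weaker subclass that inherits.** The design team of Wu et al. has two drones ($\bar a=2$), four carriers ($\bar a=1$) and two rovers ($\bar a=1.2$). Consider its robot–robot barriers with $\beta_i=\theta\bar a_i$, so that $S=10.4\,\theta$. Two carriers give the tightest case of (7), and the barriers form a global certificate exactly when $\theta\le5/47$.

Now replace both drones by their class HeavyDrone, which has $\bar a=1$ and is not a dynamic subtype of Drone. With the inherited capability it has $r+\beta=1+2\theta$, which exceeds the carriers' $1+\theta$. It therefore inherits this certificate whenever the design team has it.

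**Several humans.** By Corollary 1, two humans in the constraint graph rule out a global certificate, however strong the robots are. For aligned sets, a smaller explicit certificate remains. The barriers are jointly valid at each $x\in\mathcal C$ where every simple path $P$, with ends $i\ne j$, satisfies

$$\sum_{k\in P}\bigl(c_k-\gamma h_k(x)^3\bigr)\le r_i+r_j.\tag{8}$$

Appendix A.5 proves this. We do not claim that this set is invariant.

**Paths do not suffice in general.** Let $G$ be a star with three leaves, and let its four robots have equal keep-outs and demands $c_k=A$. Give each robot the same equilateral triangle of height $2A$ as its input set. Every path has demand at most the width $2A$, so every drawing of a path fits after a translation, as in the proof of Corollary 1.

The outer unit normals $\nu_1,\nu_2,\nu_3$ of the triangle sum to zero. For inputs $u_0$ at the center and $u_j$ at the leaves, they give $\sum_j\nu_j^\top(u_j-u_0)\le2A<3A$. The star drawn along these normals therefore does not fit, and Theorem 1 gives a doomed state.

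## 7 Conclusion

For braking barriers on double integrators, spanning trees determine whether a global certificate is inherited for all keep-outs, and paths suffice for cubes and balls. The results assume continuous time, no speed limits, and constraints between centers that are active at all distances. Part 2 of the theorem of Wu et al. also covers offset payloads and other control-affine classes, which we do not characterize. For fixed keep-outs outside the cases of Theorem 1 and Corollary 1, we prove only that the tree condition is sufficient.

## Appendix A. Proofs

### A.1 Reduction to trees

A *load* is a tuple $f\in(\mathbb R^q)^V$ with $\sum_if_i=0$. Write $\langle f,y\rangle=\sum_if_i^\top y_i$. For a spanning tree $T$ and $k=(a,b)\in T$, let $F_k(T)$ be the sum of the $f_i$ over the component of $T-k$ that contains $a$. Set $F_k(T)=0$ for $k\notin T$. Expanding each $y_i$ along its path from a root gives

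$$\langle f,y\rangle=\sum_{k\in T}F_k(T)^\top(y_a-y_b)\qquad\text{for all }y.\tag{9}$$

**Kirchhoff's formula** (see Bollobás, 1998, Section II.1). Give the edges conductances $g_k>0$, and draw a spanning tree $T$ with probability proportional to $\prod_{k\in T}g_k$. If $f_i=\sum_{j\sim i}g_{ij}(p_i-p_j)$, then

$$g_k(p_a-p_b)=\mathbb E\,F_k(T)\qquad\text{for every }k=(a,b).\tag{10}$$

The usual statement concerns a scalar current with one source and one sink. The form (10) follows by superposition in each coordinate.

**Proof of Lemma 1.** Suppose (6) has no solution. The compact convex set $\{(n_k^\top(u_a-u_b)-c_k)_k:u\in U\}$ then misses the nonnegative orthant. Strict separation gives $\lambda\ge0$ with

$$\max_{u\in U}\sum_k\lambda_kn_k^\top(u_a-u_b)<\sum_k\lambda_kc_k.\tag{11}$$

Both sides are continuous in $\lambda$, so we may take every $\lambda_k>0$. Put $g_k=\lambda_k/d_k$ and define $f$ as in Kirchhoff's formula. The left side of (11) equals $\max_{u\in U}\langle f,u\rangle$.

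For each spanning tree $T$, the equations $y_a-y_b=c_kn_k$, $k\in T$, have a solution, and it is linked. By the tree condition they have a solution $y(T)\in U$. Using (10) and then (9),

$$\sum_k\lambda_kc_k=\sum_kc_kn_k^\top g_k(p_a-p_b)=\mathbb E\sum_{k\in T}c_kn_k^\top F_k(T)=\mathbb E\langle f,y(T)\rangle\le\max_{u\in U}\langle f,u\rangle.$$

This contradicts (11). ∎

### A.2 Contact trees and doomed states

**Lemma 2 (Extremal contact tree).** If the tree condition fails, there are a tuple $y$, a spanning tree $T$ and weights $\lambda_k>0$, $k\in T$, with the following properties.

1. $\|y_a-y_b\|=c_k$ on $T$, and $\|y_a-y_b\|>c_k$ on $\mathcal K\setminus T$.
2. Inequality (11) holds with sums over $T$ and $n_k=(y_a-y_b)/c_k$.

**Proof.** The translates of some linked $y^0$ form an affine subspace that misses $U$. Strict separation gives $f$ with

$$\max_{u\in U}\langle f,u\rangle<\langle f,y^0\rangle.\tag{12}$$

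The functional is bounded below on the translates, so $f$ is a load.

We first make $f$ generic. Write $f(X)=\sum_{i\in X}f_i$. If $X$ and $X'$ define different partitions of $V$ into two nonempty parts, the indicators of $X$, $X'$ and $V$ are linearly independent. Thus $f\mapsto(f(X),f(X'))$ maps the loads onto $\mathbb R^q\times\mathbb R^q$. Since $q\ge2$, almost every load makes $f(X)$ and $f(X')$ linearly independent for all such pairs. Almost every load also has $f(X)\ne0$ for all nonempty proper $X$. Inequality (12) is strict, so we may assume both properties.

Modulo translation, the linked tuples form a compact set. Let $y$ maximize $\langle f,\cdot\rangle$ on it, and let $H$ be the set of edges with $\|y_a-y_b\|\le c_k$. Take any spanning tree $T\subseteq H$. The differences on $T$ can be chosen independently in balls of radius $c_k$, and every choice is linked. Maximality and (9) therefore force

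$$y_a-y_b=c_k\frac{F_k(T)}{\|F_k(T)\|}\qquad(k\in T).\tag{13}$$

Suppose $H$ has an edge $l\notin T$. Since $G$ is simple, the cycle in $T+l$ contains two edges $k,k'$ of $T$. The tree $T'=T+l-k'$ lies in $H$ and contains $k$. Deleting $k$ separates the ends of $k'$ in $T'$ but not in $T$. Hence $F_k(T)$ and $F_k(T')$ come from different partitions and are linearly independent. By (13), applied to both trees, each is parallel to $y_a-y_b$. This is a contradiction.

So $H=T$, which gives property 1. Put $\lambda_k=\|F_k(T)\|$. By (9) and (13), the two sides of (11) are $\max_{u\in U}\langle f,u\rangle$ and $\langle f,y\rangle$. Property 2 follows from (12) and $\langle f,y\rangle\ge\langle f,y^0\rangle$. ∎

**Lemma 3 (Doomed states).** Let $T\subseteq G$ be a tree, not necessarily spanning. Let $p^0$ be positions with $d_k=D_k$ on $T$ and $d_k>D_k$ on $\mathcal K\setminus T$. Suppose (11) holds with sums over $T$, weights $\lambda_k>0$ and the directions $n_k$ of $p^0$. Then, for every $\gamma>0$, the set $\mathcal C^\circ$ contains a doomed state at which joint validity fails.

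**Proof.** *Uncontrolled accelerations.* Cut $T$ at its uncontrolled vertices. This partitions the edges into subtrees in which uncontrolled entities are leaves. Each robot of $T$ lies in one subtree and $u_h=0$, so both sides of (11) are sums over the subtrees. Some subtree $T_0$ therefore satisfies (11), with a gap $\Gamma>0$.

Give each uncontrolled entity $h$ of $T_0$ a constant acceleration of size $\bar a_h$, directed along its edge in $T_0$ toward its neighbor. Give the other uncontrolled entities zero acceleration. With $M=\sum_{k\in T_0}\lambda_kA_k$, every admissible input then satisfies

$$\sum_{k\in T_0}\lambda_kn_k^\top(\dot v_a-\dot v_b)\le M-\Gamma.\tag{14}$$

The vectors $n_k$ remain those of $p^0$ throughout.

*The state.* Since $T$ is a tree, there is a tuple $z$ with $z_a-z_b=A_kn_k$ on $T$. Choose $\vartheta\in(0,1)$ with $4(1-\vartheta)M\le\Gamma$. For small $\tau>0$, set

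$$p=p^0+\tfrac12\tau^2z,\qquad v=-\vartheta\tau z.$$

An edge $k\in T$ keeps its direction $n_k$ and has

$$d_k=D_k+\tfrac12A_k\tau^2,\qquad h_k=(1-\vartheta)A_k\tau>0,\qquad b_k=\vartheta A_k-O(\tau^3).$$

For every other edge, $d_k-D_k$ and $h_k$ have positive limits as $\tau\to0$. The state thus lies in $\mathcal C^\circ$ for small $\tau$.

*Joint validity fails.* By (1), a valid input would make the left side of (14) at least $\vartheta M-O(\tau^3)\ge M-\Gamma/4-O(\tau^3)$. This is impossible for small $\tau$.

*The state is doomed.* At time $\tau$, each $k\in T_0$ has $\Delta p(\tau)=D_kn_k+O(\tau^2)$, uniformly over admissible inputs. Since $D_k>0$, this gives $d_k(\tau)=n_k^\top\Delta p(\tau)+O(\tau^4)$. Integrating (14) twice,

$$\sum_{k\in T_0}\lambda_k\bigl(d_k(\tau)-D_k\bigr)\le\tau^2\Bigl(\frac M2-\vartheta M+\frac{M-\Gamma}2\Bigr)+O(\tau^4)\le-\frac{\Gamma\tau^2}4+O(\tau^4).$$

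For small $\tau$ this is negative under every input, so some $d_k(\tau)<D_k$. ∎

### A.3 The closed loop

**Lemma 4.** Consider finitely many affine inequalities in $u$ whose coefficients are continuous on $\mathcal C^\circ$. Suppose that they imply (2) for $u\in U$, and that at each $x\in\mathcal C^\circ$ some $u\in U$ satisfies all of them strictly. Then projecting a continuous nominal input onto their solution set in $U$ gives a continuous feedback. Its solutions starting in $\mathcal C^\circ$ exist and stay there for all time.

**Proof.** Let $x_j\to x\in\mathcal C^\circ$, and let $u'$ be a limit point of the projections at $x_j$. Then $u'$ is feasible at $x$. Any input that is strictly feasible at $x$ is feasible at $x_j$ for large $j$, so it is no closer to $u^{\rm nom}(x)$ than $u'$ is. By convexity, such inputs are dense in the feasible set at $x$. Thus $u'$ is the unique projection at $x$, and compactness of $U$ gives continuity.

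Carathéodory's theorem now gives local solutions in the open set $\mathcal C^\circ$. The rest follows the invariance argument of Wu et al. Suppose a maximal solution ends at $t^*<\infty$. Accelerations are bounded, so the state has a limit at $t^*$. From $\dot h_k\ge-\gamma h_k^3$ we obtain

$$h_k(t^*)\ge\bigl(h_k(0)^{-2}+2\gamma t^*\bigr)^{-1/2}>0.$$

If $d_k(t^*)=D_k$, then $\dot d_k(t^*)=h_k(t^*)>0$, which contradicts $d_k>D_k$ before $t^*$. So the limit lies in $\mathcal C^\circ$ and the solution extends, a contradiction. ∎

### A.4 Inheritance and its closed forms

**Proof of Theorem 1.** *Part 1.* By (3), the input of Lemma 1 satisfies (2) on $\mathcal C$, and it does so strictly on $\mathcal C^\circ$. Apply Lemma 4 to (2) with zero nominal input.

*Part 2.* Apply Lemma 3 to the tree of Lemma 2, with $p^0=\varrho y$.

*Part 3.* Assume the path condition, and let $y$ be linked through a spanning tree $T$. View $T$ as a metric tree with edge lengths $c_k$. By (4), its closed balls of radius $r_i$ about the vertices $i$ meet pairwise. Finitely many pairwise intersecting subtrees have a common point $o$. The affine extension of $y$ along the edges is 1-Lipschitz, so $\|y_i-y(o)\|\le r_i$ for all $i$. The translation $t=-y(o)$ proves the tree condition.

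Conversely, let a path $P$ from $i$ to $j$ have $c(P)>r_i+r_j$. Draw it along $e_*$ with steps $c_k$, extend it to a spanning tree, and give the added edges length zero. The resulting tuple is linked and has $e_*^\top(y_j-y_i)>r_i+r_j$, so no translate lies in $U$.

For strictly metric keep-outs, place the vertices of this path along $e_*$ with gaps $D_k$. Place the other entities far from $P$ and from each other. Every edge outside $P$ then has $d_k>D_k$. With $\lambda_k=1$ on $P$, the sum in (11) telescopes to $e_*^\top(u_j-u_i)\le r_i+r_j<c(P)$, and Lemma 3 applies. ∎

The last paragraph works for arbitrary input sets. For strictly metric keep-outs, it rules out a global certificate whenever a path $P$ from $i$ to $j$ and a unit vector $e$ satisfy

$$c(P)>\max_{u\in U}e^\top(u_j-u_i).\tag{15}$$

**Proof of Corollary 1.** *Part 1.* The demand of a path counts the capability of each end once and that of each interior vertex twice. Its maximum over paths from $i$ to $j$ is $2S-\beta_i-\beta_j$, so (4) becomes (7).

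*Part 2.* With one uncontrolled entity $h$, use the same count with $\beta_h=r_h=0$. The pairs $(i,h)$ give $r_i+\beta_i\ge2S$, and these inequalities imply the others. A path between two uncontrolled entities always satisfies (15), since the right side is zero.

*Part 3.* Let $w$ be the minimal width of $W$. If $w<2\beta(N-1)$, a path through all robots satisfies (15) in a direction of minimal width.

Otherwise, take a linked $y$ and root its spanning tree. Let $z_1,\dots,z_{N-1}$ be the edge differences, directed away from the root. The set $W-W$ contains the centered ball of radius $w$, and $(N-1)\|z_l\|\le w$. So there are points $t_l\in W$ with $t_l+(N-1)z_l\in W$. Each $y_i-y_{\rm root}$ has the form $\sum_l\epsilon_lz_l$ with $\epsilon_l\in\{0,1\}$. By convexity,

$$y_i-y_{\rm root}+\frac1{N-1}\sum_lt_l=\frac1{N-1}\sum_l\bigl(t_l+\epsilon_l(N-1)z_l\bigr)\in W.$$

The tree condition holds, and part 1 of Theorem 1 applies. ∎

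### A.5 The per-agent filter

**Proof of Proposition 1.** The path with no edges gives $\psi_i(e)\ge-r_i$, and (4) gives $\psi_i(e)\le r_i$. For every unit vector $z$,

$$z^\top\phi_i\le r_i\,\frac{\mathbb E|z^\top e|}{\mathbb E|e_1|}=r_i.$$

Hence $\phi_i\in U_i$.

If $k=(a,b)$ is directed from $b$ to $a$, every directed path ending at $b$ extends to $a$. Thus $\psi_a(e)\ge\psi_b(e)+c_k$. Considering both directions of the edge gives

$$\bigl(\psi_a(e)-\psi_b(e)\bigr)\,n_k^\top e\ge c_k\,|n_k^\top e|.$$

Taking expectations shows that $\phi$ satisfies (6). For almost every $e$, the digraph is unchanged near a given $p$. Dominated convergence therefore shows that $\phi$ is continuous.

Adding the two inequalities in (5) and using (6) gives (2). For an uncontrolled entity, the inequality in (5) reads $0\ge0$ and is omitted. By (3), the input $u_i=\phi_i$ satisfies the robots' inequalities on $\mathcal C$, strictly on $\mathcal C^\circ$. The per-agent QPs together form one projection onto a product set, so Lemma 4 applies. ∎

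The construction of $\phi$ never uses the sign of $c_k$. Under (8), apply it with the weights $c_k-\gamma h_k^3$. By (3), the resulting input satisfies (2), which proves the claim in Section 6.

### A.6 Arbitrary sets and the cost of the test

**Proof of Proposition 2.** Take $u^*\in W\setminus W'$, put $e=u^*/\|u^*\|$, and let $e^\perp$ be a unit vector orthogonal to $e$. The ray $\{su^*:s\ge1\}$ misses $W'$, because $W'$ is convex and contains the origin.

Put $n_\pm=e\sin\varepsilon\pm e^\perp\cos\varepsilon$. The closed wedges

$$\{u:\ n_+^\top u\ge\|u^*\|\sin\varepsilon,\ \ n_-^\top u\ge\|u^*\|\sin\varepsilon\}$$

contain $u^*$ and decrease to this ray as $\varepsilon\downarrow0$. By compactness, we can fix $\varepsilon>0$ such that the wedge misses $W'$ and $\|u^*\|\sin\varepsilon<\beta$.

Put the robot at the origin with velocity $-se$, $s>0$, and put the zones at $-d\,n_\pm$. With $\ell=\sqrt{2\beta(d-D)}$, both constraints have $h=\ell-s\sin\varepsilon$ and

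$$b=-\gamma h^3+\frac{\beta s\sin\varepsilon}{\ell}-\frac{s^2\cos^2\varepsilon}{d}.$$

At the distance where $h=0$, we have $b\ge\beta-s^2/D$. This exceeds $\|u^*\|\sin\varepsilon$ for small $s$. As $d\to\infty$, $b\to-\infty$. Some larger distance therefore has $h>0$ and $b=\|u^*\|\sin\varepsilon$. At that state, the solutions of (2) are exactly the wedge, which meets $W$ and misses $W'$. ∎

**Proof of Proposition 3.** By Theorem 1, inheritance fails exactly when some path violates (4), so the problem is in coNP.

For hardness, take a connected graph on $N\ge3$ robots with $A_k=2$ and $D_k=1$. With acceleration limit $N-1$ for all robots, (4) holds. After substituting the limit $N-2$, it fails exactly when some simple path has $N-1$ edges. Deciding whether such a Hamiltonian path exists is NP-complete.

With $m$ classes, a path is described by a sequence of classes in which consecutive classes are constrained and no class is used more often than it occurs in $V$. A dynamic program records the largest demand for each first class, last class and vector of class counts. It has at most $m^2(|V|+1)^m$ states, with at most $m$ transitions each, and it decides (4). ∎
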